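\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\flip}{flip}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\dive}{div}

\begin{document}
\title{The lightest memorizing network has about $n$ neurons,\\ passing through about $d$ data points each}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
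A two-layers ReLU network can memorize $n$ generic points in $\R^d$ with $O(n/d)$ neurons, by Baum's method of passing hyperplanes through $d$ points at a time. Bubeck, Eldan, Lee and Mikulincer observed that such networks have very large weights, and gave a different construction which is nearly optimal in both size and total weight. We ask what the network of \emph{exactly} minimal total weight looks like. For Gaussian inputs with $d\ll n\ll d^2/\log^2 d$, and for all labels outside a set of superexponentially small volume, we prove that it has at least $(1-o(1))n$ neurons. Thus Carath\'eodory's bound $n$ is sharp, including the constant. Moreover, minimizing the weight leads back to Baum's hyperplanes: with ties between minimizers broken lexicographically, all but $o(n)$ of the neurons have $(1-o(1))d$ data points exactly on their hyperplane.
\end{abstract}

\section{Introduction}

Let $\psi(t)=\max(0,t)$. A two-layers network on $\R^d$ with $k$ neurons, and its \emph{total weight}, are given by
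\[
f(x)=\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x+b_\ell),\qquad
\WW(f)=\sum_{\ell=1}^k|a_\ell|\sqrt{\|w_\ell\|^2+b_\ell^2}.
\]
The network \emph{memorizes} the data $(x_i,y_i)_{i\in[n]}$ if $f(x_i)=y_i$ for all $i$. It is a \emph{lightest network} if its total weight is minimal among memorizing networks of all sizes. Up to rescaling each neuron, these are the interpolants whose parameters have the least Euclidean norm, that is, the ones favored by weight decay.

Bubeck, Eldan, Lee and Mikulincer \cite{BELM} compare several ways to memorize. Linear algebra gives a network with $n$ neurons. A construction in the style of Baum \cite{Baum}, built around hyperplanes through $d$ data points, needs only $4\lceil n/d\rceil$ neurons but is very heavy. Their harmonic network approximately fits well-spread data with $\widetilde O(n/d)$ neurons and weight $\widetilde O(\sqrt n)$, and both orders are optimal up to logarithms. One might conclude that the lightest network is small, and that it has nothing in common with Baum's. We show that both guesses are wrong.

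\paragraph{Our main contribution: the shape of the lightest network.}
Throughout, $x_1,\dots,x_n$ are independent with law $\mathcal N(0,\Id_d/d)$, and $d\to\infty$ with
\begin{equation}\label{eq:regime}
\alpha:=n/d\to\infty,\qquad n=o(d^2/\log^2d).
\end{equation}
The problem is homogeneous in the labels, and we take them in
$Q=\{y\in\R^n:\sum_i y_i^4\le n\}$, which contains $[-1,1]^n$. The \emph{hyperplane} of a neuron is $\{x:w\cdot x+b=0\}$.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. With probability tending to one over the inputs, the following holds for all $y\in Q$ outside a set of volume at most $\epsilon^n$.
\begin{enumerate}
\item[(i)] Every lightest network has at least $(1-\epsilon)n$ neurons.
\item[(ii)] There is a lightest network with at most $n$ neurons, all distinct, of which at least $(1-\epsilon)n$ have at least $(1-\epsilon)d$ data points on their hyperplane.
\end{enumerate}
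\end{theorem}

Both counts are asymptotically the largest possible: some lightest network always has at most $n$ neurons, and no hyperplane contains more than $d$ data points. After rescaling, the conclusion holds with probability tending to one whenever the labels are conditionally independent given the inputs, with uniformly bounded densities and fourth moments. For instance, one may take any bounded labels and add Gaussian noise of any fixed positive variance.

The theorem concerns exact minimizers, and it does not assert that the neurons are far from each other. When there are several lightest networks, we prove (ii) for the one selected by a lexicographic rule.

\paragraph{A dilation argument.}
Let $v(y)\in\R^n$ be the output on the data of some part of the lightest network. Its divergence in $y$ is the number of \emph{degrees of freedom} used by that part. The whole network has $v(y)=y$ and uses $n$ of them. A neuron uses one through its outer weight, and possibly many more by turning its hyperplane. A hyperplane held in place by nearly $d$ points can hardly turn, so our task is to show that all other neurons together use $o(n)$ degrees of freedom. By the next lemma, it is enough to predict their output much more accurately than we know $y$.

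\begin{lemma}\label{lem:dilation}
Let $\Omega\subset\R^n$ be open and $v:\Omega\to\R^n$ smooth. Suppose that the eigenvalues of $Dv$ lie in $[0,1]$, and that $y\mapsto y+Tv(y)$ is injective for every $T>0$. Let $\mathcal B,\mathcal B'$ be balls of radii $\eta\sqrt n$ and $\zeta\sqrt n$. Then
\[
\mathrm{vol}\{y\in\Omega\cap\mathcal B:\ v(y)\in\mathcal B',\ \dive v(y)\ge\epsilon n\}\le(9\eta)^n(\zeta/\eta)^{\epsilon n}.
\]
\end{lemma}
\begin{proof}
Take $T=\eta/\zeta$. Since $1+Tt\ge(1+T)^t$ for $t\in[0,1]$, the map $y+Tv(y)$ has Jacobian at least $T^{\epsilon n}$ on this set. The image lies in a ball of radius $2\eta\sqrt n$, whose volume is at most $(9\eta)^n$.
\end{proof}

The prediction comes from two facts about the dual problem, each uniform over the dual vector. The near-optimal neurons have small metric entropy, and the optimal neurons which are free to turn lie near a subspace of dimension $O(n/d)$.

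\section{Related works}

\paragraph{Size of minimum-norm networks.}
Carath\'eodory's theorem and its relatives give a minimizer with at most $n$ or $n+1$ neurons \cite{Bach,PN,PE}. The finiteness of the support and the description by activation patterns, which we use in Section~\ref{sec:elementary}, appear in \cite{dDB,PE}. Minimizing the weight gives a sparsest interpolant for whitened data with $n\le d$ \cite{EP} and for some univariate data \cite{BF}. In general it need not: see \cite{DDUF} for the univariate picture, \cite{BBEL} for data labeled by one neuron on which one neuron is not optimal, and \cite{NN} for a nonconvex penalty designed to recover sparsity. We know of no published result giving the size of the minimizer in the regime \eqref{eq:regime}. The activation matters here. With a quadratic one, weight decay becomes a nuclear norm penalty \cite{ETZK}, and some minimizer has $O(d)$ neurons.

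\paragraph{Hyperplanes through data points.}
Pilanci \cite{Pil} showed that neurons determined by data points are optimal when the inner weights are measured in $\ell_1$, where the problem is polyhedral, and are approximately optimal for the Euclidean norm on dispersed data. This does not locate the exact Euclidean minimizer. For a single neuron with hinge loss, a similar accumulation of points on the kink was predicted by non-rigorous methods in \cite{FSU}, under the name of isostaticity.

\paragraph{Tools.}
The divergence of the Lasso equals its number of active variables \cite{ZHT}. For continuous dictionaries, Poon and Peyr\'e \cite{PP} showed that the divergence can be smaller than the number of parameters, and Proposition~\ref{prop:df} is a formula of that kind. Lemma~\ref{lem:isolation} is in the spirit of the isolation lemma of \cite{MVV}. We also use Minty's parametrization of a monotone map \cite{Minty}. For the inequalities of Dudley, Sudakov and Urysohn, the contraction principle, and covering bounds for VC classes, see \cite{AGM,Ver}.

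\section{Elementary results on lightest networks}\label{sec:elementary}

Constants $c,C$ are absolute unless stated otherwise, $d$ is large in terms of all fixed parameters, and ``w.h.p.'' means with probability tending to one. Let $X$ have rows $x_i$, and let $\widetilde X=[X,\one]$. For a neuron $\theta=(w,b)$, whose \emph{direction} is $w$, write
\[
\phi(\theta)=\psi(\widetilde X\theta),\qquad h(\theta)=\sqrt d\,\widetilde X\theta,\qquad
F_\lambda(\theta)=\lambda\cdot\phi(\theta),\qquad G_\lambda(\theta)=F_\lambda(\theta)-\|\theta\|.
\]

\subsection{Certificates and degrees of freedom}

Let $N(y)$ be the least total weight needed to memorize $y$. It is the norm with unit ball $\mathrm{conv}\{\pm\phi(\theta):\|\theta\|=1\}$, and its dual ball is
\[
\Lambda=\{\lambda\in\R^n:|F_\lambda(\theta)|\le\|\theta\|\text{ for all }\theta\}.
\]
A \emph{certificate} of $y$ is a vector $\lambda\in\Lambda$ with $\lambda\cdot y=N(y)$. A \emph{contact} of $\lambda$ is a unit vector $\theta$, together with a sign $s$, such that $sF_\lambda(\theta)=1$. From now on we write memorizing networks as
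$y=\sum_\ell a_\ell s_\ell\phi(\theta_\ell)$, with $a_\ell>0$, $s_\ell=\pm1$ and $\|\theta_\ell\|=1$. Given any certificate $\lambda$, such a network is lightest if and only if all its neurons are contacts of $\lambda$.

The \emph{type} of $(s,\theta)$ consists of $s$ and the sign vector of $\widetilde X\theta$ in $\{-,0,+\}^n$. It determines the diagonal $0$--$1$ matrix $D$ of positive coordinates, the set $J$ of zero coordinates, the orthogonal projection $P$ onto $\ker\widetilde X_J$, and the matrix $M=D\widetilde XP$. In $\ker\widetilde X_J$ and near $\theta$ we have $\phi(\theta')=M\theta'$. A contact maximizes $G_{s\lambda}$, and therefore
\begin{equation}\label{eq:contact}
\theta=sM^\top\lambda,\qquad s\phi(\theta)=MM^\top\lambda.
\end{equation}
In particular, $\lambda$ has at most one contact of each type. After merging repeated neurons, the lightest networks thus form a compact polytope of weight vectors indexed by types.

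Fix an order on the types, and call the lexicographically smallest weight vector the \emph{canonical network}. It is characterized as follows: no linear relation among the signed outputs of the contacts has nonnegative coefficients off its support and a negative first nonzero coefficient. Hence its neurons have linearly independent outputs, and their number $k$ is at most $n$. The condition depends only on the support, so:
\begin{equation}\label{eq:reweight}
\begin{gathered}
\text{if the weights of a canonical network are changed to other positive values,}\\
\text{the result is the canonical network of its output, with the same certificate.}
\end{gathered}
\end{equation}
Number the canonical neurons in the order of their types. For $S\subset[n]$ put
\[
v_S(y)=\sum_{\ell\in S\cap[k]}a_\ell s_\ell\phi(\theta_\ell),\qquad
R_S=\sum_{\ell\in S\cap[k]}a_\ell M_\ell M_\ell^\top .
\]

\begin{proposition}\label{prop:df}
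There is an open set $\Omega\subset\R^n$ with null complement on which $N$ is smooth and every $v_S$ satisfies the hypotheses of Lemma~\ref{lem:dilation}. For $y\in\Omega$, $H=\nabla^2N(y)$ and $S\subset[k]$,
\[
\df(S):=\dive v_S=|S|+\tr(R_SH),\qquad \df([k])=n,\qquad H^{1/2}R_SH^{1/2}\preceq\Id .
\]
Moreover, no lightest network for $y\in\Omega$ has fewer than $k$ neurons.
\end{proposition}
\begin{proof}
The norm $N$ and the canonical network are semialgebraic in $y$. We may also choose semialgebraically a lightest network with the fewest neurons. Semialgebraic functions are smooth off a closed null set \cite{BCR}. So there is an open $\Omega$ of full measure on which $N$ and the weights of both networks are smooth, and their types are locally constant. On $\Omega$ the unique certificate is $\lambda=\nabla N$.

By \eqref{eq:contact} we have $v_S=R_S\lambda$, and thus
\begin{equation}\label{eq:Dv}
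Dv_S=R_SH+\sum_{\ell\in S}s_\ell\phi(\theta_\ell)\nabla a_\ell^\top .
\end{equation}
For $S=[k]$ the left side is $\Id$, so $\ker H$ lies in the span of the $\phi(\theta_\ell)$. By \eqref{eq:reweight}, moving $y$ along $\phi(\theta_\ell)$ changes only $a_\ell$. Hence $\ker H$ equals this span, and $Dv_S$ acts on it as a projection of rank $|S|$.

Multiplying \eqref{eq:Dv} on the left by $H^{1/2}$ shows that the map induced by $Dv_S$ on $\R^n/\ker H$ is similar to $H^{1/2}R_SH^{1/2}$ on the range of $H$. These matrices are positive semidefinite and additive in $S$, and for $S=[k]$ we get the identity of that range. This gives the displayed claims and the bound on the eigenvalues.

By \eqref{eq:reweight}, $y$ is recovered from $y+Tv_S(y)$ by dividing the canonical weights indexed by $S$ by $1+T$. This proves injectivity. Finally, the argument following \eqref{eq:Dv} also applies to the network with the fewest neurons. The span of their outputs therefore contains $\ker H$, which has dimension $k$.
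\end{proof}

\subsection{Properties of the inputs}

\begin{lemma}\label{lem:regular}
There is an absolute constant $A\ge1$ such that w.h.p.:
\begin{enumerate}
\item[(R1)] Any $d+1$ rows of $\widetilde X$ are independent, $\|X^\top X-\alpha\Id\|\le C\sqrt\alpha$, and
$\|X_J\|^2\le C\big(1+\frac{|J|}{d}\log\frac{en}{|J|}\big)$ for every nonempty set $J$ of rows.
\item[(R2)] Every intersection $T$ of at most four half-spaces contains at most $C(n\,\P(x\in T)+d\log\alpha)$ data points, where $x\sim\mathcal N(0,\Id_d/d)$.
\item[(R3)] $\|\lambda\|\le A$ for all $\lambda\in\Lambda$. Equivalently, $N(y)\le A\|y\|$ for all $y$.
\end{enumerate}
\end{lemma}

Property (R1) follows from the usual singular value bounds for Gaussian matrices and a union bound over $J$. Property (R2) is the Vapnik--Chervonenkis inequality for relative deviations \cite[Theorem 5.1]{BBL}, for a class of VC dimension $O(d)$. We prove (R3) in Appendix~\ref{app}. We work on this event from now on. Note that $\|X\|^2\le2\alpha$.

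For a set $\mathcal C$ of unit neurons let $\Out(\mathcal C)=A\sqrt n\,\mathrm{conv}(\pm\phi(\mathcal C))$. If $y\in Q$ and the neurons indexed by $S$ belong to $\mathcal C$, then $v_S(y)\in\Out(\mathcal C)$.

\begin{lemma}\label{lem:nets}
Fix $\tau>0$.
\begin{enumerate}
\item[(a)] The set $\{y:N(y)\le\tau\sqrt n\}$ has volume at most $(C\tau)^n$.
\item[(b)] Fix $B$, and let $E$ be a subspace of dimension $o(d)$. Then $\Out\{|b|\le B/\sqrt d,\ \dist(w,E)\le\tau\}$ has a $\tau\sqrt n$-net of size $C^n$.
\item[(c)] For $B=B(\tau)$ large enough, $\Out\{|b|>B/\sqrt d\}$ has a $\tau\sqrt n$-net of size $C^n$.
\item[(d)] The unit ball of $\R^n$ is covered by $C^n$ translates of
\[
\mathcal G=\{g:\|g\|\le1,\ F_g(\cdot,b)\text{ is $1$-Lipschitz for every }b\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By contraction, the unit ball of $N$ has Gaussian width at most $C\sqrt n$, so (a) follows from Urysohn's inequality. For the class in (b), contraction bounds the width of $\pm\phi(\mathcal C)$ by
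$C(\|X\|\sqrt{\dim E}+\tau\|X\|_F+B\sqrt\alpha)\le C\tau\sqrt n$. Sudakov's inequality then gives the net.

For (c), first consider $b<-B/\sqrt d$. Such a neuron is active on at most $2n/B^2$ points. By (R1), $\|\phi(\theta)\|\le\zeta\sqrt\alpha$, where $\zeta$ is as small as we like when $B$ is large. For $r\le1$ these outputs have an $r\sqrt\alpha$-net of size $\sqrt d\,(C/r)^{d+1}$. Dudley's inequality bounds their width by $C\zeta\sqrt{n\log(1/\zeta)}\le\tau\sqrt n$, and Sudakov's inequality applies again. For positive $b$ we use $\phi(\theta)=\phi(-\theta)+\widetilde X\theta$. The linear parts $\{\widetilde X\theta:\|\theta\|\le A\sqrt n\}$ have a $\frac\tau2\sqrt n$-net of size $\sqrt d\,(C\sqrt\alpha/\tau)^{d+1}=e^{o(n)}$.

For (d), consider the vectors $DXu$, where $\|u\|\le1$ and $D$ is the activation matrix of a half-space. They have an $r\|X\|$-net of size $(C/r)^{Cd}$: take a net of $u$, and for each of its points cover the half-spaces in $L^2$ of the measure proportional to $(u\cdot x_i)^2$. By Dudley's inequality, a standard Gaussian vector $g$ satisfies $\E\max_D\|X^\top Dg\|\le C\sqrt n$. So $g\in C\sqrt n\,\mathcal G$ with probability at least $1/2$, and $\mathrm{vol}(\mathcal G)\ge(c/\sqrt n)^n$. Since $\mathcal G$ is a symmetric convex subset of the unit ball, the volumetric covering bound gives (d).
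\end{proof}

\section{Counting the neurons}\label{sec:count}

We now state three properties of the dual problem and deduce the theorem from them. Put $\rho_*=\log^2\alpha/\alpha$. For $h\in\R^n$ let $\sigma(h)\in\{0,1\}^n$ indicate its positive coordinates, and set
\[
\flip_\nu(h,h')=\sum_{i:\ \sigma(h)_i\ne\sigma(h')_i}\min(\nu_i^2,1/n).
\]
This quantity is nondecreasing as $h'$ moves away from $h$ along a ray, and
\begin{equation}\label{eq:flip}
\flip_\nu\ge\tfrac12\flip_\lambda-\|\nu-\lambda\|^2 .
\end{equation}

\begin{definition}
A neuron $(w,b)$ is \emph{$(\gamma,\rho)$-exposed} to $\nu$ if $\frac12\le\|w\|\le2$, $|b|\le1/(\gamma\sqrt d)$, and
\[
\flip_\nu\big(h(w,b),h(w+u,b)\big)\ge\gamma\dist(u,\R w)-\rho\quad\text{whenever }\|u\|\le1 .
\]
It is a \emph{$(\gamma,\rho)$-peak} of $\nu$ if in addition $G_\nu(w+u,b)\le G_\nu(w,b)+\rho^{3/4}\|u\|$ for all $u\in\R^d$.
\end{definition}

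Thus an exposed neuron cannot turn without crossing points on which $\nu$ is substantial. The first property is that few neurons fail to be exposed.

\begin{proposition}\label{prop:exposed}
For all $\delta,\tau\in(0,1)$ and $B\ge1$ there is $\gamma>0$ such that w.h.p.\ the following holds. To each $I\subset[n]$ with $|I|\ge\delta n$ one can associate a subspace $E_I$ of dimension at most $\alpha$, so that every unit neuron with $|b|\le B/\sqrt d$ and $\dist(w,E_I)\ge\tau$ is $(\gamma,\rho_*)$-exposed to every $\lambda$ with $\min_{i\in I}|\lambda_i|\ge\delta/\sqrt n$.
\end{proposition}

The second is that peaks can be located to accuracy $\rho$, although their definition tolerates the much larger error $\rho^{3/4}$. This is where the kink of the ReLU enters.

\begin{proposition}\label{prop:peaks}
For all $\gamma,\beta>0$ there is $\rho_0>0$ such that, for any deterministic $\rho\in[\rho_*,\rho_0]$, w.h.p.\ the following holds. For every $\nu$ with $\|\nu\|\le A+1$, the set of directions of the $(\gamma,\rho)$-peaks of $\nu$ contains a $4\rho$-net of size at most $\rho^{-\beta d}$.
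\end{proposition}

The third concerns the contacts which are not of Baum's kind. Call a neuron \emph{$\epsilon$-loose} if its hyperplane contains at most $(1-\epsilon)d$ data points.

\begin{proposition}\label{prop:loose}
Fix $\epsilon,\gamma,\tau\in(0,1)$. W.h.p., for every $\lambda\in\Lambda$, the directions of the $\epsilon$-loose, $(\gamma,\rho_*)$-exposed contacts of $\lambda$ lie within distance $\tau$ of a subspace of dimension at most $100\alpha/\epsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon$ is small. We work in $Q\cap\Omega$, which lies in the ball of radius $\sqrt n$, and we discard five sets of volume at most $\epsilon^n$ each. Put $z(y)=y+\sqrt n\lambda(y)$. Then $\|z\|\le(1+A)\sqrt n$, and convexity of $N$ gives
\begin{equation}\label{eq:minty}
\|z(y)-z(y')\|^2\ge\|y-y'\|^2+n\|\lambda(y)-\lambda(y')\|^2 .
\end{equation}
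Each use of Lemma~\ref{lem:dilation} below includes a union bound over the $2^n$ sets $S$ and over a net of possible outputs.

\medskip\noindent\emph{Step 1: preliminary reductions.}
By Lemma~\ref{lem:nets}(a) we may discard the labels with $N(y)\le c_0\sqrt n$, where $c_0=c\epsilon$. Let $\delta=(c_0/2A)^4$ and $I=\{i:|\lambda_i|\ge\delta/\sqrt n\}$. By H\"older's inequality,
\[
c_0\sqrt n\le\lambda\cdot y\le A(|I|\,n)^{1/4}+\delta\sqrt n ,
\]
so $|I|\ge\delta n$.

The map $z$ is injective and has Jacobian $\det(\Id+\sqrt nH)$. Hence the labels for which $H$ has at least $\epsilon n$ eigenvalues above $K/\sqrt n$ have volume at most $C^nK^{-\epsilon n}$. We take $K=K(\epsilon)$ large and discard them.

\medskip\noindent\emph{Step 2: neurons which are not exposed.}
Let $\tau$ be small. Take $B$ from Lemma~\ref{lem:nets}(c) and then $\gamma$ from Proposition~\ref{prop:exposed}. Let $S_1$ index the canonical neurons with $|b|>B/\sqrt d$. Let $S_2$ index the other neurons which are not $(\gamma,\rho_*)$-exposed to $\lambda$. The directions in $S_2$ are within $\tau$ of $E_I$, and there are at most $2^n$ sets $I$.

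By Lemma~\ref{lem:nets}(b,c), both $v_{S_1}$ and $v_{S_2}$ lie within $\tau\sqrt n$ of a set of size $C^n$ that does not depend on $y$. Lemma~\ref{lem:dilation} with $\eta=1$ shows that each of the inequalities $\df(S_1)\le\epsilon n$ and $\df(S_2)\le\epsilon n$ fails on a set of volume at most $C^n\tau^{\epsilon n}$. We fix $\tau=\tau(\epsilon)$ small and discard these two sets.

\medskip\noindent\emph{Step 3: neurons of Baum's kind.}
Let $\epsilon'\le\epsilon$. Split the remaining neurons into those which are not $\epsilon'$-loose, indexed by $S_3$, and those which are, indexed by $S_4$.

For a neuron in $S_3$, the space $\ker\widetilde X_J$ has dimension at most $\epsilon'd+1$. Its unit vectors $(u,t)$ satisfy $t^2|J|=\|X_Ju\|^2\le2\alpha$, so $t=o(1)$. Hence
\[
\|M\|_F^2\le2\|X\|^2(\epsilon'd+1)+o(n)\le C\epsilon'n ,
\]
and $\tr R_{S_3}\le C\epsilon'n^{3/2}$ by (R3). Compute $\tr(R_{S_3}H)$ in an eigenbasis of $H$. By Proposition~\ref{prop:df}, each eigenvalue above $K/\sqrt n$ contributes at most $1$. Therefore
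\[
\df(S_3)\le|S_3|+\epsilon n+CK\epsilon'n\le|S_3|+2\epsilon n ,
\]
once $\epsilon'=\epsilon'(\epsilon)$ is fixed small enough.

\medskip\noindent\emph{Step 4: loose neurons.}
Set $\beta=10^{-5}\epsilon\epsilon'$ and $m=\lceil100\alpha/\epsilon'\rceil$. Let $\rho$ be a small constant and $\eta=\rho^{3/4}$. By \eqref{eq:minty} and Lemma~\ref{lem:nets}(d), we can split $Q\cap\Omega$ into $(C/\eta)^n$ pieces such that on each piece $y$ stays in a ball of radius $\eta\sqrt n$, and $\lambda(y)\in\nu+\eta\mathcal G$ for a fixed $\nu$.

Consider one piece. By \eqref{eq:flip} and the definition of $\mathcal G$, every neuron in $S_4$ is a $(\gamma/2,\rho)$-peak of $\nu$ or of $-\nu$. By Proposition~\ref{prop:peaks}, there is a set $\mathcal W$ of at most $2\rho^{-\beta d}$ vectors of norm at most $2$, depending only on the piece, such that each direction in $S_4$ has an approximation in $\mathcal W$ at distance at most $4\rho$. By Proposition~\ref{prop:loose}, applied with $(\epsilon',\gamma,\rho)$, for each $y$ these approximations lie within $5\rho$ of an $m$-dimensional subspace.

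Select approximations greedily, each at distance at least $\rho^{0.9}$ from the span of the previous ones. We claim that fewer than $20m$ are selected. Otherwise, form a matrix from the first $20m$. The product of its singular values is at least $\rho^{18m}$. The squares of the top $m$ singular values sum to at most $80m$, and the squares of the others sum to at most $500m\rho^2$. So the product is at most $(C\rho^{19})^m$, a contradiction for small $\rho$.

Thus the directions in $S_4$ lie within $2\rho^{0.9}$ of a subspace spanned by at most $20m=o(d)$ elements of $\mathcal W$. The number of such subspaces is at most
$(3\rho^{-\beta d})^{20m}\le2^n\rho^{-0.03\epsilon n}$. Apply Lemma~\ref{lem:nets}(b) and Lemma~\ref{lem:dilation} with $\zeta=2\rho^{0.9}$, and sum over the pieces. The labels with $\df(S_4)\ge\epsilon n$ have volume at most
\[
(C/\eta)^n\cdot C^n\rho^{-0.03\epsilon n}\cdot(9\eta)^n(2\rho^{0.15})^{\epsilon n}\le C^n\rho^{\epsilon n/10}.
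\]
We fix $\rho=\rho(\epsilon)$ small and discard this last set.

\medskip
For the remaining labels, $n=\sum_{j=1}^4\df(S_j)\le|S_3|+5\epsilon n$. After replacing $\epsilon$ by $\epsilon/5$, this is (ii) for the canonical network. Part (i) follows from the last assertion of Proposition~\ref{prop:df}.
\end{proof}

\section{The landscape of a dual vector}

It remains to prove Propositions~\ref{prop:exposed}--\ref{prop:loose}. To obtain uniformity over the dual vector, we examine many neurons at once, each of which sees fresh randomness in $X$. The \emph{heights} of a sequence $w_1,\dots,w_m$ are the distances from each $w_\ell$ to the span of its predecessors. We use three facts.
\begin{itemize}
\item Given $Xw_1,\dots,Xw_{\ell-1}$, the vector $\sqrt d\,Xw_\ell$ has independent Gaussian coordinates, whose standard deviation is the $\ell$-th height.
\item A set with no sequence of length $m$ and heights at least $\tau$ lies within $\tau$ of a subspace of dimension less than $m$.
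\item There is a family $\mathcal U_m$ of at most $5^{md}$ subspaces of dimension $m$ such that, for every $m$-dimensional $E$, some $U\in\mathcal U_m$ satisfies $\|P_{U^\perp}e\|\le\|e\|/2$ for all $e\in E$. We then call $U$ \emph{adapted} to $E$. In this case $P_U$ shrinks the heights of a sequence in $E$ by a factor of at most $2/\sqrt3$.
\end{itemize}
For the last fact, take a $\frac12$-net, in operator norm, of the $d\times m$ matrices with orthonormal columns.

\subsection{Most neurons are exposed}

\begin{proof}[Proof of Proposition~\ref{prop:exposed}]
We prove the statement with $3\tau$ in place of $\tau$, where $\tau\le1/3$. Constants here may depend on $\delta,\tau,B$. Take an $\alpha^{-2}$-net of the pairs $(w,\sqrt d\,b)$ with $\|w\|\le2$ and $|\sqrt d\,b|\le B$. Call a net point $\theta$ \emph{deficient} for $I$ if, for some dyadic $t\in[\rho_*/4,1]$, fewer than $c_1nt$ indices $i\in I$ satisfy $|h_i(\theta)|\le t$.

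Fix $I$ and a sequence of $m=\lceil\alpha\rceil$ net points whose directions have heights at least $\tau$. Given the previous terms, $h(\theta_\ell)$ has independent Gaussian coordinates with standard deviation in $[\tau,2]$. Its conditional mean has norm at most $C\sqrt n$, unless (R1) fails. When this bound holds, at least half of the coordinates in $I$ fall in $[-t,t]$ with probability at least $ct$ each. For small $c_1$, Chernoff's bound then shows that $\theta_\ell$ is deficient with conditional probability at most $e^{-cn\rho_*}=e^{-cd\log^2\alpha}$.

There are at most $2^n\alpha^{Cmd}$ choices of $I$ and of the sequence. So w.h.p.\ no such sequence consists of deficient points, and for each $I$ the deficient directions lie within $\tau$ of a subspace $E_I$ of dimension at most $\alpha$. Rounding to the net changes $h$ by at most $C\sqrt n\alpha^{-2}$ in norm. Consequently, for $\|w\|\le2$, $|b|\le B/\sqrt d$ and $\dist(w,E_I)\ge2\tau$,
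\begin{equation}\label{eq:rich}
\#\{i\in I:|h_i(w,b)|\le t\}\ge c_1nt/5\qquad\text{for all }t\in[\rho_*,1].
\end{equation}

Now let $(w,b)$ be a unit neuron as in the statement, let $\|u\|\le1$, and put $r=\dist(u,\R w)$ and $t=c_2r$. Write $h'=h(w+\tau u,b)$ and $g=\sqrt d\,Xu$. If $|h'_i|\le t<\tau|g_i|$, then $h_i(w,b)$ and $h_i(w+u,b)$ have opposite signs. For a fresh input, the pair $(h'_i,g_i)$ has density at most $1/(2\pi\|w\|r)$. By (R2), at most $C(nt^2/r+d\log\alpha)$ indices satisfy both $|h'_i|\le t$ and $\tau|g_i|\le t$. Compare this with \eqref{eq:rich} for $h'$. For small $c_2$, at least $n(c_1t/10-\rho_*)$ indices of $I$ change sign, the bound being trivial when $t<\rho_*$. Each of them contributes at least $\delta^2/n$ to $\flip_\lambda$.
\end{proof}

\subsection{Isolating the peaks}

For $e\in\R^n$, let $|e|_0$ be the least $t\ge0$ such that at most $nt$ coordinates of $e$ exceed $t$ in absolute value. This quantity is subadditive and at most $\|e\|_\infty$. For $\rho\in[\rho_*,1/e]$ and $L=\log(1/\rho)$, property (R2) gives
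\begin{align}
\#\{i:|h_i(w,b)|\le t\}&\le Cnt &&\text{for }\|w\|\ge\tfrac14,\ t\ge\rho_*,\label{eq:slab}\\
|\sqrt d\,Xu|_0&\le CL\max(\|u\|,\rho)&&\text{for all }u.\label{eq:kyfan}
\end{align}

We first treat one neuron and a fixed dual vector. Let $\mathcal V$ be a Euclidean space of dimension at most $d$. Fix a linear map $Z:\mathcal V\to\R^n$, a vector $\nu\in\R^n$ and a continuous function $q:\mathcal V\to\R$, and put
\[
\Phi_h(u)=d^{-1/2}\,\nu\cdot\psi(h+Zu)-q(u).
\]
Given parameters $\rho,\eta,\gamma,C_0$, say that $\xi\in\mathcal V$ is \emph{marked} for $h$ if there is a \emph{witness} $u$ with $\|u-\xi\|\le\rho$ such that, for all $t\ge\rho$ and all $u'$ with $\|u'-u\|\ge\rho$,
\begin{enumerate}
\item[(M1)] $\#\{i:|(h+Zu)_i|\le t\}\le C_0nt$;
\item[(M2)] $\Phi_h(u')\le\Phi_h(u)+\eta\|u'-u\|$;
\item[(M3)] $\flip_\nu(h+Zu,h+Zu')\ge\gamma\min(\|u'-u\|,1)-C_0L\rho$.
\end{enumerate}

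\begin{lemma}\label{lem:isolation}
Fix $\beta,\gamma\in(0,1)$ and $C_0\ge1$, and let $\rho\ge\rho_*$ be small enough in terms of them. Suppose that $\rho\le r\le C_0$, that $0<\eta^2r\le C_0\rho^{2.1}$, and that $|Zu|_0\le C_0L\max(\|u\|,\rho)$ for all $u$. Let $\Xi\subset\mathcal V$ be $\rho$-separated with diameter at most $4r$. If $h\sim\mathcal N(\mu,\varsigma^2\Id_n)$, with $\mu$ arbitrary and $\varsigma\ge\rho/2$, then the expected number of marked points of $\Xi$ is at most $\rho^{-\beta d}$.
\end{lemma}
\begin{proof}
For each $\xi$ we construct a small shift of $h$ which works against $\xi$. Two distant points cannot both be marked after their own shifts, and the shifts are too small to change probabilities much.

Constants here may depend on $\gamma$ and $C_0$. By conditioning on part of the noise, assume $\varsigma=\rho/2$. We have $|\Xi|\le(C/\rho)^d$, and Chernoff's bound gives $\P(|h-\mu|_0>L\rho)\le e^{-\rho n}\le1/|\Xi|$. It therefore suffices to bound $\sum_\xi\P(h\in\mathcal A_\xi)$, where
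\[
\mathcal A_\xi=\{h:\xi\text{ is marked for }h,\ |h-\mu|_0\le L\rho\}.
\]
We use the following consequence of (M1). If $u$ is a witness for $h$, and $|e|_0\le t$ with $t\ge\rho$, then
\begin{equation}\label{eq:hamming}
\sigma(h+Zu+e)\text{ and }\sigma(h+Zu)\text{ differ in at most }Cnt\text{ coordinates.}
\end{equation}

Distances between witnesses are bounded, so for them the first term in (M3) is at least $\gamma'\|u'-u\|$, for a constant $\gamma'>0$. Fix $\xi_0\in\Xi$ and define
\[
\kappa=\frac{3\eta}{\gamma'\sqrt\alpha},\quad
\omega_i=\min(n\nu_i^2,1),\quad
\sigma^\xi=\sigma(\mu+Z\xi),\quad
p^\xi_i=\frac{\kappa\,\omega_i}{\sqrt n\,\nu_i}\big(\sigma^\xi_i-\sigma^{\xi_0}_i\big),
\]
with $p^\xi_i=0$ when $\nu_i=0$. Since $\eta\le C\rho^{0.55}$ and $1/\alpha\le\rho$, we have $\|p^\xi\|_\infty\le\kappa\le\rho$. If $\mathcal A_\xi$ is nonempty, then by \eqref{eq:hamming} the vectors $\sigma^\xi$ and $\sigma^{\xi_0}$ differ in at most $CLrn$ coordinates. Hence
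$\|p^\xi\|^2/\varsigma^2\le CL\rho^{0.1}d\le\beta d$. H\"older's inequality, applied to the density of a Gaussian shift, gives
\begin{equation}\label{eq:shift}
\P(h\in\mathcal A_\xi)\le e^{\|p^\xi\|^2/(\beta\varsigma^2)}\,\P(h-p^\xi\in\mathcal A_\xi)^{1-\beta/2}
\le e^d\,\P(h-p^\xi\in\mathcal A_\xi)^{1-\beta/2}.
\end{equation}

Now fix $h$, and suppose that $h^1=h-p^\xi\in\mathcal A_\xi$ and $h^0=h-p^{\xi'}\in\mathcal A_{\xi'}$, with witnesses $u$ and $u'$ at distance $\Delta\ge\rho$. Let $h^t=th^1+(1-t)h^0$ and $g(t)=\Phi_{h^t}(u)-\Phi_{h^t}(u')$. By (M2), $g(1)-g(0)\ge-2\eta\Delta$. On the other hand, for almost every $t\in[0,1]$,
\[
g'(t)=-\frac{\kappa}{\sqrt{nd}}\sum_i\omega_i\big(\sigma^\xi_i-\sigma^{\xi'}_i\big)\big(\sigma(h^t+Zu)_i-\sigma(h^t+Zu')_i\big).
\]
Apply \eqref{eq:hamming} at $(h^1,u)$ and at $(h^0,u')$. Outside $CL\rho n$ coordinates, both differences in the sum equal $\sigma(h^1+Zu)_i-\sigma(h^1+Zu')_i$. By (M3), the sum is thus at least $n(\gamma'\Delta-CL\rho)$. It follows that $g'(t)\le-3\eta\Delta+C\eta L\rho$, and so $\Delta\le CL\rho$.

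Consequently, for every $h$, at most $(CL)^d$ points $\xi$ satisfy $h-p^\xi\in\mathcal A_\xi$. Summing \eqref{eq:shift} and using H\"older's inequality once more, the expected number of marked points is at most
$1+e^d|\Xi|^{\beta/2}(CL)^d\le\rho^{-\beta d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:peaks}]
Let $(r,\varrho)$ be either $(2,\rho^{0.7})$ or $(4\rho^{0.7},\rho)$. We show that w.h.p., for every $\nu$, no ball of radius $r$ contains more than $\varrho^{-2\beta d}$ directions of peaks at mutual distances at least $4\varrho$. Applying the two statements in succession proves the proposition, with $4\beta$ in place of $\beta$.

Suppose that such a set of peaks exists. Let $m=\lceil\alpha\log\alpha\rceil$, so that $m\log\alpha=o(d)$ by \eqref{eq:regime}. The $\varrho$-neighborhood of a subspace of dimension less than $m$ contains at most $(C/\varrho)^m$ of the directions. Hence there are at least $(\varrho^{-2\beta d}/2)^m$ sequences $(w_\ell,b_\ell)_{\ell\le m}$ of these peaks with heights at least $\varrho$.

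We attach to each sequence a \emph{frame}, chosen from a deterministic list, which consists of:
\begin{itemize}
\item roundings $\hat\nu$ of $\nu$ and $\hat w_0$ of the center of the ball, to accuracy $\alpha^{-3}$;
\item a subspace $U\in\mathcal U_m$ adapted to the span of the $w_\ell$;
\item roundings $\hat w_\ell\in U$ of $P_Uw_\ell$ and $\sqrt d\,\hat b_\ell$ of $\sqrt d\,b_\ell$, to accuracy $\alpha^{-3}$.
\end{itemize}
The net for $(\hat w_1,\dots,\hat w_m)$ is taken \emph{inside} the set of sequences in $U$ with norms in $[1/4,2]$ and heights at least $\varrho/2$, so rounding preserves these properties. The list contains at most
$5^{md}(C\alpha^3/\gamma)^{n+d+m^2+m}\le C^{md}$ frames.

For a given frame, let $\Xi$ be a maximal $\varrho$-separated subset of the ball of radius $2r$ around $P_{U^\perp}\hat w_0$ in $U^\perp$. Choose $\xi_\ell\in\Xi$ within $\varrho$ of $P_{U^\perp}w_\ell$. Since the directions are $4\varrho$-separated, distinct sequences give distinct \emph{codes} $(\text{frame},\xi_1,\dots,\xi_m)$.

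Put $Z=\sqrt d\,X|_{U^\perp}$ and $h_\ell=h(\hat w_\ell,\hat b_\ell)$. With the dual vector $\hat\nu$ and $q(u)=\|(\hat w_\ell+u,\hat b_\ell)\|$, we have $\Phi_{h_\ell}(u)=G_{\hat\nu}(\hat w_\ell+u,\hat b_\ell)$. We claim that $\xi_\ell$ is marked for $h_\ell$, with witness $P_{U^\perp}w_\ell$ and parameters $(\varrho,\,3\rho^{3/4},\,\gamma/4,\,C)$.
\begin{itemize}
\item Condition (M1) is \eqref{eq:slab}.
\item For (M2), rounding $\nu$ changes $G$ by a $C\alpha^{-5/2}$-Lipschitz function of the direction. Rounding the neuron changes its values by at most $C\alpha^{-5/2}=o(\rho^{3/4}\varrho)$.
\item For (M3), note that $\dist(u,\R w_\ell)\ge\|u\|/2$ for $u\in U^\perp$. Use the exposure of the peak and \eqref{eq:flip}. By \eqref{eq:slab} and \eqref{eq:kyfan}, rounding the neuron changes at most $Cn\varrho\log(1/\varrho)$ activations at either endpoint.
\end{itemize}

For both choices of $(r,\varrho)$ we have $\rho^{3/2}r\le C\varrho^{2.1}$. Fix a frame and condition on $Z$, which satisfies the hypothesis of Lemma~\ref{lem:isolation} unless \eqref{eq:kyfan} fails. The vectors $h_\ell$ are independent of $Z$. Given its predecessors, each $h_\ell$ has independent Gaussian coordinates with a common standard deviation at least $\varrho/2$. We may therefore apply the lemma $m$ times. The expected number of codes for which $Z$ satisfies the hypothesis and every $\xi_\ell$ is marked is at most $C^{md}\varrho^{-\beta md}$. By Markov's inequality, this number reaches $(\varrho^{-2\beta d}/2)^m$ with probability at most $(C\varrho^\beta)^{md}$, which tends to zero if $\rho_0$ is small.
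\end{proof}

\subsection{Ruling out loose contacts with a shear}

A linear change of the inputs preserves the activation patterns, and amounts to changing the norm in which neurons are measured. If the change is small, contacts remain peaks, so there are few candidates for them. But a loose contact satisfies at least $\epsilon d$ first-order conditions, and these are sensitive to the norm.

\begin{proof}[Proof of Proposition~\ref{prop:loose}]
Put $\rho=\rho_*$, $\eta=\rho^{0.8}$, $\beta=\epsilon/100$ and $m=\lceil100\alpha/\epsilon\rceil$. Call a matrix \emph{good} if it satisfies (R1)--(R3) and the conclusion of Proposition~\ref{prop:peaks} for $(\gamma/8,\beta,\rho)$. Fix $U\in\mathcal U_m$, and fix $\nu$ in an $\alpha^{-3}$-net of the ball of radius $A$. Let $\mathcal E$ be the set of good matrices for which some $\lambda\in\Lambda$ with $\|\lambda-\nu\|\le\alpha^{-3}$ has $m$ loose exposed contacts $(s_\ell,w_\ell,b_\ell)$, with heights at least $\tau$ and with $U$ adapted to the span of the $w_\ell$. We will show that
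\begin{equation}\label{eq:goal}
\P(X\in\mathcal E)\le2e^{md}\alpha^{-\epsilon md/15}.
\end{equation}
There are at most $5^{md}(C\alpha^3)^n$ pairs $(U,\nu)$, and $n\le\epsilon md/100$. So a union bound will complete the proof.

\medskip\noindent\emph{The shear.}
Consider matrices $\Gamma$ with $\Gamma=P_U\Gamma P_{U^\perp}$. They have trace zero, rank at most $m$, and pairwise products zero. In particular $X\mapsto X(\Id+\Gamma)$ preserves volume, and its inverse is multiplication by $\Id-\Gamma$. If $X$ is good and $\|\Gamma\|\le3\eta$, then (R1) gives
\[
\|X(\Id-\Gamma)\|_F^2-\|X\|_F^2\le Cm(\sqrt\alpha\,\eta+\alpha\eta^2)\le m .
\]
Comparing Gaussian densities, we get $\P(X\in\mathcal E)\le e^{md}\,\P(X(\Id+\Gamma)\in\mathcal E)$.

Now let $\Gamma$ be a random map from $U^\perp$ to $U$ with independent $\mathcal N(0,\eta^2/d)$ entries. Then $\|\Gamma\|\le3\eta$ with probability at least $1/2$. To prove \eqref{eq:goal} it suffices to show, for every fixed $X$, that
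\[
\mathcal T=\{\Gamma:\|\Gamma\|\le3\eta,\ X(\Id+\Gamma)\in\mathcal E\}
\]
has probability at most $\alpha^{-\epsilon md/15}$. If $\mathcal T$ is nonempty, fix $\Gamma_0\in\mathcal T$ and put $X_0=X(\Id+\Gamma_0)$, which is good. For $\Gamma\in\mathcal T$ write $\Delta=\Gamma-\Gamma_0$, so that $X(\Id+\Gamma)=X_0(\Id+\Delta)$. Below, $F$, $h$, peaks and types all refer to $X_0$.

\medskip\noindent\emph{There are few candidates.}
Let $(s,w,b)$ be one of the $m$ contacts belonging to $\Gamma\in\mathcal T$, and put $v=(\Id+\Delta)w$. Then
\begin{equation}\label{eq:sheared}
sF_\lambda(v',b)\le\|((\Id-\Delta)v',b)\|\quad\text{for all }v',\text{ with equality at }v'=v .
\end{equation}
The right side differs from $\|(v',b)\|$ by a $C\eta$-Lipschitz function, and $\eta=o(\rho^{3/4})$. The linear change costs a factor of at most $4$ in the exposure constant, and replacing $\lambda$ by $\nu$ costs a further factor $2$ by \eqref{eq:flip}. Thus $(v,b)$ is a $(\gamma/8,\rho)$-peak of $s\nu$.

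Define the \emph{description} of $(s,v,b)$ to consist of a point $\bar v$ within $4\rho$ of $v$ in the net of Proposition~\ref{prop:peaks}, a rounding $\bar b$ of $b$ to a multiple of $\rho/\sqrt d$, and the type. Given $(\bar v,\bar b)$, we count the possible types. Let $j=\lceil d/\log\alpha\rceil$. By (R1), any $j$ rows of $X_0$ form a matrix of norm at most $C$. Hence $h(v,b)$ and $h(\bar v,\bar b)$ differ by more than $2\rho\log\alpha$ in fewer than $j$ coordinates. A set of $j$ coordinates containing these can be chosen in $\binom nj\le C^d$ ways. Outside that set, the signs can differ only where $|h_i(\bar v,\bar b)|\le2\rho\log\alpha$, and by \eqref{eq:slab} there are at most $Cd\log^3\alpha$ such coordinates. Finally, $p\ge d+1$ linear forms on $\R^{d+1}$ produce at most $(Cp/d)^{d+1}$ sign vectors. So there are at most $(\log\alpha)^{Cd}$ possible types, and at most $\alpha^{2\beta d}$ descriptions in all.

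\medskip\noindent\emph{Each candidate is unlikely.}
The type determines $D$, $J$ and the subspace
$V=\{u\in U^\perp:(X_0u)_J=0\}$. Since the contact is loose, $\dim V\ge\epsilon d-m\ge\epsilon d/2$. The left side of \eqref{eq:sheared} is affine near $v$ along $V$. Differentiating in these directions gives
\[
sP_VX_0^\top D\lambda=P_V(\Id-\Delta)^\top(\Id-\Delta)v .
\]
As $P_V\Delta=0$ and $\|\Delta\|^2\le\rho$, it follows that
\begin{equation}\label{eq:critical}
\big\|P_V\Delta^\top v-P_V(v-sX_0^\top D\nu)\big\|\le C\rho .
\end{equation}

Fix a sequence of $m$ descriptions that occurs for some element of $\mathcal T$, and let $v_1^*,\dots,v_m^*$ be the vectors from one such occurrence. The map $P_U(\Id+\Delta)$ of that occurrence shrinks vectors in the span of the $w_\ell$ by a factor of at most $2$. So the $P_Uv^*_\ell$ have heights at least $\tau/2$. Any other occurrence satisfies $\|v_\ell-v^*_\ell\|\le8\rho$. By \eqref{eq:critical}, it forces each $P_{V_\ell}\Gamma^\top v^*_\ell$ into a fixed ball of radius $C\rho$.

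Given the preceding vectors $\Gamma^\top v^*_{\ell'}$, the vector $\Gamma^\top v^*_\ell$ is an isotropic Gaussian on $U^\perp$, with some mean and with standard deviation at least $\eta\tau/(2\sqrt d)$ per coordinate. The conditional probability of the $\ell$-th constraint is therefore at most
\[
\Big(\frac{C\rho}{\eta\tau\sqrt\epsilon}\Big)^{\epsilon d/2}\le\alpha^{-\epsilon d/11}.
\]
Summing over sequences of descriptions, we obtain
$\P(\Gamma\in\mathcal T)\le\alpha^{(2\beta-\epsilon/11)md}\le\alpha^{-\epsilon md/15}$.
\end{proof}

\appendix
\section{Certificates have bounded norm}\label{app}

We prove (R3), which is a bound of the kind given by the harmonic network, without logarithms and with no control on the size. We must show that every unit vector $\lambda$ satisfies $\sup_{\|\theta\|=1}|F_\lambda(\theta)|\ge c$.

Let $\hat x_i=x_i/\|x_i\|$ and $\Theta_{ij}=(\hat x_i\cdot\hat x_j)^2$. Lemma 2.1 of \cite{BMMP} states that, with probability at least $1-n^{-1}-2e^{-cn}$,
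\[
\|\Theta-\E\Theta\|\le C\big(1/d+\sqrt n/d+n/d^2\big).
\]
So w.h.p.\ the matrix $K=\Theta-\one\one^\top/d$ satisfies $\|K-\Id\|\le\vartheta:=C\sqrt n/d=o(1/\log d)$. Also w.h.p., $\frac12\le\|x_i\|\le2$ for all $i$, and $|\hat x_i\cdot\hat x_j|\le C\sqrt{\log d/d}$ for $i\ne j$.

For a symmetric matrix $T$ put $\mathcal Q(T)=(\hat x_i^\top T\hat x_i-\tr T/d)_{i\le n}$. Then $\mathcal Q\mathcal Q^*=K$. Hence $\|\mathcal Q(T)\|\le2\|T\|_F$, and every $z\in\R^n$ equals $\mathcal Q(T)$ for a traceless $T$ with $\|T\|_F\le2\|z\|$. Let $t=d^{-1/2}$ and $J=\{i:|\lambda_i|>t/\vartheta\}$, so that $|J|\le\vartheta^2d$.

\medskip\noindent\emph{Case 1: $\|\lambda_J\|^2\le1/2$.}
Let $v$ equal $\lambda$ off $J$ and zero on $J$, and put $z_i=v_i|v_i|$. Then $\|z\|\le t/\vartheta$. Choose a traceless $T$ with $\mathcal Q(T)=tv+(\Id-K)z$ and $\|T\|_F\le4t$. With subscripts $\pm$ denoting positive and negative parts, define
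\[
\Sigma^\pm=T_\pm+\sum_j(v_j)_\pm^2\,\hat x_j\hat x_j^\top+(1-\|v_\pm\|^2)\,\Id/d .
\]
These matrices are positive semidefinite, and they have the same trace, which is at most $3$. Moreover
\[
\hat x_i^\top(\Sigma^+-\Sigma^-)\hat x_i=v_i(t+|v_i|),\qquad
\hat x_i^\top(\Sigma^++\Sigma^-)\hat x_i\le6t^2+v_i^2+te_i ,
\]
where $te$ is the coordinatewise absolute value of $\mathcal Q(T_++T_-)+(K-\Id)|z|$, so that $\|e\|\le9$. Take $w^\pm\sim\mathcal N(0,\Sigma^\pm)$. Since $\E\,\psi(w^\pm\cdot x)=\sqrt{x^\top\Sigma^\pm x/2\pi}$, we obtain
\[
\E F_\lambda(w^+,0)-\E F_\lambda(w^-,0)
\ge c\sum_iv_i^2\,\frac{t+|v_i|}{t+|v_i|+e_i}
\ge c\sum_{v_i\neq0}\frac{|v_i|^3}{|v_i|+e_i}
\ge\frac{c\,\|v\|^4}{\sum_i|v_i|(|v_i|+e_i)}\ge\frac{c}{40},
\]
using the Cauchy--Schwarz inequality. As $\E\|w^\pm\|\le\sqrt3$, the claim follows.

\medskip\noindent\emph{Case 2: $\|\lambda_J\|^2>1/2$.}
Replacing $\lambda$ by $-\lambda$ if necessary, the set $J_+=\{i\in J:\lambda_i>0\}$ satisfies $\|\lambda_{J_+}\|^2\ge1/4$. Take
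\[
w\sim\mathcal N\Big(0,\sum_{j\in J_+}\lambda_j^2\hat x_j\hat x_j^\top\Big),\qquad b=-C_1\frac{\log d}{\sqrt d}.
\]
For $i\notin J_+$ the variance of $w\cdot x_i$ is at most $C\log d/d$, so $\E\,\psi(w\cdot x_i+b)\le d^{-2}$ when $C_1$ is large. For $i\in J_+$ this expectation is at least $c\lambda_i-|b|$. Therefore
\[
\E F_\lambda(w,b)\ge c/4-|b|\sqrt{|J|}-\sqrt n/d^2\ge c/4-C_1\vartheta\log d-o(1)=c/4-o(1).
\]
Since $\E\|(w,b)\|\le2$, the proof is complete.\qed

\end{document}
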